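# Non-amplifying Circumnavigation by Constant-Speed Unicycles: A Follower Must Be at Least as Fast as Its Neighbour

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how steering disturbances travel through a group of constant-speed unicycles circling a stationary target that only the leaders can locate. Each follower measures the relative pose of one out-neighbour and has no memory. The *effort* of an agent is the integral of the squared deviation of its turn rate from the orbital rate. We call a smooth, locally exponentially stabilising law *non-amplifying* if, for all low-effort manoeuvres that start in formation, the follower stays near its neighbour and spends no more effort than the neighbour does. We prove that such a law exists if and only if the follower is at least as fast as its neighbour. If the follower also trails by less than half a turn, we give the law explicitly. From every state in an explicit tube of relative poses, it keeps the pair separated whatever the neighbour does. It also yields circumnavigation on fixed graphs of any depth whose leaders converge with finite effort. For a suitably spaced chain on one circle, a bound on the initial errors and the leader's effort, independent of the number of agents, keeps the nearest-neighbour graph fixed and all pairs collision-free. For speeds in arbitrary order, the least linearised gain from a leader $\ell$ to a follower $i$ is exactly $\max\{1,v_\ell/v_i\}$ at every depth.

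## I. Introduction

In cooperative circumnavigation, several vehicles orbit a target at a common angular rate. The task arises in surveillance and monitoring, often with vehicles that hold a fixed speed and can only steer. If few vehicles know the target position, the others must follow one another, and each correction is passed down the group.

Circular formations are well understood for identical constant speeds [2], [3]. Later work treats different constant speeds [4], [5] and directed graphs with controlled speeds [6]. Safety on different orbits has recently been addressed with acceleration as a second input [7]. Closest to this paper, Singh, Tripathy and Jain [1] give a memoryless law for constant-speed disks that uses three angles measured to the nearest neighbour. They prove convergence from an explicit domain, and separation on a sublevel set, once that neighbour has converged. For deeper followers, their result holds in an unspecified neighbourhood that depends on the graph. They also assume that the nearest-neighbour graph keeps a path to a leader and eventually stops switching.

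Whether such guarantees survive depth is a question of string stability [8], [9]. Nonlinear bounds for hierarchical formations [10], [11] use speed as an input. For steering alone, recent results concern linear models of road vehicles on a common path. Onboard feedback–feedforward steering cannot strictly attenuate path errors [12], while unit gain is attainable with feedforward of the curvature of the predecessor's trail [13]. To our knowledge, the corresponding question for different constant speeds has not been asked.

We therefore ask: *for which speeds can a follower avoid amplifying the steering of its out-neighbour?* The simulations of [1] present followers faster than their out-neighbours as the harder case. For amplification, the opposite holds. Our contributions are as follows.

1. *A necessary and sufficient condition on the speeds:* For every formation parameter, follower $i$ admits a non-amplifying law with respect to $j$ if and only if $v_i\ge v_j$ (Theorem 4). The obstruction also applies to laws with memory or communication (Theorem 1). At equal speeds, the law of [1] amplifies for all gains (Proposition 1).
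2. *Safety and convergence without a converged neighbour:* For $v_i\ge v_j$ and a phase lag in $(0,\pi)$, an explicit law keeps a collision-free tube invariant under arbitrary neighbour inputs. On fixed graphs of such edges, with leaders that converge with finite effort, it gives circumnavigation from all states in the tubes (Theorems 3 and 5).
3. *Invariance of the nearest-neighbour graph:* For suitably spaced chains with equal speeds, the graph assumptions of [1] and all-pairs safety follow from one inequality whose threshold is independent of the group size (Theorem 6).
4. *The optimal gain for arbitrary speeds:* For the linearised dynamics, one choice of memoryless laws attains the least possible gain along all directed paths at once (Theorem 2).

Sections II and III give the background and the problem. Section IV derives the limits imposed by the speeds, Section V designs the follower law, and Section VI treats the whole graph. Section VII gives examples and Section VIII concludes.

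## II. Preliminaries

*Notations:* We write $\mathbf n(\gamma):=[\cos\gamma\ \ \sin\gamma]^\top$, and $J$ is the rotation by $\pi/2$. The imaginary unit is $\iota$, and we identify $\mathbb R^2$ with $\mathbb C$ when convenient. $L^2$ means $L^2[0,\infty)$. The $L^2$ gain of a stable transfer function $H$ is $\|H\|_\infty=\sup_\nu|H(\iota\nu)|$.

*Storage and barrier functions:* We certify nonlinear gains by Hamilton–Jacobi inequalities, following [14], and use the logarithmic barrier of [15]. Convergence will follow from the next lemma.

**Lemma 1.** Let $\bar\omega>0$, and let $x:[0,\infty)\to\mathbb R^2$ and $\varphi:[0,\infty)\to\mathbb R$ be locally absolutely continuous, with $x$ bounded. If $\dot x$, $\dot\varphi-\bar\omega$ and $\langle x,\mathbf n(\varphi)\rangle$ belong to $L^2$, then $x(t)\to0$.

*Proof.* By Cauchy–Schwarz, a function with derivative in $L^2$ is uniformly continuous, and its increments over intervals of fixed length tend to zero. Thus $\langle x,\mathbf n(\varphi)\rangle$ is uniformly continuous, and it tends to zero by Barbalat's lemma. For $\tau=\pi/(2\bar\omega)$, we have $x(t+\tau)=x(t)+o(1)$ and $\varphi(t+\tau)=\varphi(t)+\pi/2+o(1)$. Hence $\langle x,J\mathbf n(\varphi)\rangle\to0$ as well. ∎

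## III. System model and problem formulation

### A. Agent model

We use the model of [1]. The target is at the origin. Agent $k$ is a disk of radius $R_s$ with centre $P_k$, heading $\gamma_k$ and constant speed $v_k>0$:

$$\dot P_k=v_k\mathbf n(\gamma_k),\qquad \dot\gamma_k=u_k. \tag{1}$$

Inputs are locally square integrable. The desired orbital rate is $\bar\omega>0$. Put $R_k:=v_k/\bar\omega$ and $\tilde u_k:=u_k-\bar\omega$. The *turn centre* $c_k:=P_k+R_kJ\mathbf n(\gamma_k)$ satisfies

$$\dot c_k=-R_k\tilde u_k\,\mathbf n(\gamma_k). \tag{2}$$

The *effort* of agent $k$ is $I_k(t):=\int_0^t\tilde u_k^2$.

### B. Sensing model

Follower $i$ measures the relative heading $\theta:=\gamma_j-\gamma_i$ of its out-neighbour $j$, the body-frame bearing $\beta$ of $j$, and the angle $\alpha$ subtended by $j$. Since $r_{ij}:=\|P_j-P_i\|=R_s/\sin(\alpha/2)$, these angles determine the relative pose. A *memoryless law* is a function of the relative pose.

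Let $\chi=\chi_1+\iota\chi_2:=e^{-\iota\gamma_i}(c_i-c_j)$. Then $(\chi,\theta)$ are coordinates for the relative pose, and

$$\dot\chi=-\iota u_i\chi-R_i\tilde u_i+R_je^{\iota\theta}\tilde u_j,\qquad \dot\theta=\tilde u_j-\tilde u_i. \tag{3}$$

The *formation* with parameter $\bar\theta$ is the relative pose $\chi=0$, $\theta=\bar\theta$. In it, the agents share a turn centre and $i$ lags $j$ by the phase $\bar\theta$. Their distance is $\bar r:=|R_je^{\iota\bar\theta}-R_i|$. We require $2R_s<\bar r<\rho_i$, where $\rho_i$ is the sensing radius.

### C. Interaction graph

Leaders have no out-neighbour, and each follower has exactly one. Until Section VI-B, we assume the following.

**Assumption 1.** The graph is fixed, and every follower has a directed path to a leader.

**Assumption 2.** Every leader $\ell$ satisfies $I_\ell(\infty)<\infty$ and $c_\ell(t)\to0$.

Assumption 2 holds for any leader that settles on its orbit in finite time with bounded input, as in [1]. It also holds for the classical law $\tilde u_\ell=\kappa_\ell\langle c_\ell,\mathbf n(\gamma_\ell)\rangle$ with $\kappa_\ell>0$ (cf. [3]). Indeed, eqn. (2) then gives $\frac{d}{dt}\|c_\ell\|^2=-2R_\ell\tilde u_\ell^2/\kappa_\ell$. Hence $c_\ell\to0$ by Lemma 1, and

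$$I_\ell(\infty)=\kappa_\ell\|c_\ell(0)\|^2/(2R_\ell). \tag{4}$$

**Definition 1.** A memoryless law, defined and smooth near the formation, is *non-amplifying* if:

- (i) the formation is locally exponentially stable when $\tilde u_j\equiv0$;
- (ii) there are $h,M>0$ such that, for every input with $I_j(\infty)\le h$, the solution starting in formation exists for all $t\ge0$ and satisfies $r_{ij}(t)\le M$ and $I_i(t)\le I_j(t)$.

**Problem.** Determine the speeds for which a non-amplifying law exists. For these speeds, design one such that, from an explicit set of initial states:

- (P1) $\|P_i(t)\|\to R_i$ and $u_i(t)\to\bar\omega$ for every follower $i$;
- (P2) $2R_s<r_{ij}(t)<\rho_i$ for all $t\ge0$ on every edge $(i,j)$.

## IV. Limits imposed by the speeds

In this section, we scale time so that $\bar\omega=1$. Then $R_k=v_k$.

### A. A bound for all guidance laws

By eqn. (2), a slower agent must steer harder to move its turn centre by a given amount. A slow drift of the neighbour's turn centre exposes this.

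**Theorem 1.** Fix two agents $i,j$ and $M>0$. Let $j$ apply $\tilde u_j=T^{-3/4}\cos\gamma_j$ on $[0,T]$, so that $0<I_j(T)\le T^{-1/2}$ for large $T$. Then every motion of $i$ with $r_{ij}(0)\le M$ and $r_{ij}(T)\le M$ satisfies

$$I_i(T)\ge\big(v_j^2/v_i^2-o(1)\big)\,I_j(T)\qquad(T\to\infty),$$

where the term $o(1)$ depends only on $T$, $M$, $v_i$ and $v_j$.

*Proof.* We may assume $I_i(T)\le1$, since otherwise the claim holds for large $T$. Let $C_k:=\int_0^T\cos^2\gamma_k$. Substituting $1=\dot\gamma_k-\tilde u_k$ gives

$$|2C_k-T|=\Big|\int_0^T(\dot\gamma_k-\tilde u_k)\cos2\gamma_k\Big|\le1+\sqrt{T\,I_k(T)}.$$

Hence $C_i$ and $C_j$ both equal $T/2+O(\sqrt T)$.

By eqn. (2), the first coordinate of $c_j$ decreases by $v_jT^{-3/4}C_j=v_j\sqrt{I_j(T)C_j}$, which tends to infinity. At both ends of the interval, $\|c_i-c_j\|\le M':=M+v_i+v_j$. Therefore

$$v_j\sqrt{I_j(T)C_j}-2M'\le v_i\Big|\int_0^T\tilde u_i\cos\gamma_i\Big|\le v_i\sqrt{I_i(T)C_i}.$$

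Divide by $v_i\sqrt{I_j(T)C_i}$ and square. ∎

The proof uses no property of the follower's controller, and $i$ and $j$ need not be adjacent.

### B. The optimal linearised gain

Every smooth memoryless law that has the formation as an equilibrium linearises to

$$\tilde u_i=(a\chi_1+d\chi_2)/R_i+b(\theta-\bar\theta) \tag{5}$$

for some real $a,b,d$. The linearisation of eqn. (3) gives, in the Laplace domain,

$$\begin{aligned}(s^2+1)\chi_1&=-R_is\,\tilde u_i+R_j(s\cos\bar\theta+\sin\bar\theta)\tilde u_j,\\ (s^2+1)\chi_2&=R_i\tilde u_i+R_j(s\sin\bar\theta-\cos\bar\theta)\tilde u_j.\end{aligned}$$

Put $\varrho:=v_j/v_i$, $a':=a\cos\bar\theta+d\sin\bar\theta$ and $d':=a\sin\bar\theta-d\cos\bar\theta$. The transfer function from $\tilde u_j$ to $\tilde u_i$ is $H=N/D$, where

$$N=\varrho s(a's+d')+b(s^2+1),\qquad D=s^3+(a+b)s^2+(1-d)s+b. \tag{6}$$

Here $D$ is the closed-loop characteristic polynomial. At $s=\iota\nu$, with $x:=\nu^2$ and $y:=1-x$,

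$$|N|^2=(by-\varrho a'x)^2+\varrho^2d'^2x,\qquad |D|^2=(by-ax)^2+x(y-d)^2. \tag{7}$$

Since $a'^2+d'^2=a^2+d^2$, every law with $D$ Hurwitz satisfies

$$H(0)=1,\qquad |H(\iota)|=v_j/v_i. \tag{8}$$

The follower law of [1] uses only the component $\chi_1$. It has $a,b>0$ and $d=0$.

**Proposition 1.** If $v_i=v_j$, the follower law of [1] fails to be non-amplifying for all positive gains and all collision-free formation parameters.

*Proof.* A non-amplifying law has $\|H\|_\infty\le1$. To see this, apply Definition 1 to $\epsilon$ times a bounded input of compact support and let $\epsilon\to0$. For $\varrho=1$ and $d=0$, eqn. (7) gives

$$|D|^2-|N|^2=xy\,\big[y-2ab(1-\cos\bar\theta)-a^2\sin^2\bar\theta\big].$$

Since $\bar r>0$ forces $\cos\bar\theta<1$, this is negative for small $y>0$. ∎

Once $\chi_2$ is used, the two values in eqn. (8) are the only obstruction, even along a path whose speeds rise and fall.

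**Theorem 2.** Let Assumption 1 hold, with arbitrary speeds and formation parameters. For an agent $k\ne i$ on the path from follower $i$ to its leader, let $H_{ik}$ be the linearised transfer function from $\tilde u_k$ to $\tilde u_i$. All smooth, memoryless, locally exponentially stabilising laws satisfy

$$\|H_{ik}\|_\infty\ge\max\{1,\,v_k/v_i\}.$$

There are such laws, each depending only on the data of its own edge, for which equality holds for all these pairs $(i,k)$.

*Proof.* See Appendix A. ∎

A linearised gain of exactly one leaves no margin for nonlinear terms. Theorem 2 therefore does not supply a non-amplifying law, and we construct one next.

## V. Guidance law for followers

We consider one edge $(i,j)$ with $v_i\ge v_j$ and $\bar\theta\in(0,\pi)$, and omit the edge index. The restriction on $\bar\theta$ is removed in Theorem 4. We first choose a position error that moves in only one direction, then design the law, and finally analyse it.

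### A. Relative-velocity frame

Write $v_je^{\iota\theta}-v_i=\sigma(\theta)e^{\iota\psi(\theta)}$, with smooth real functions $\sigma,\psi$ chosen as follows.

- If $v_i>v_j$, take $\sigma>0$ and $\psi\in(\pi/2,3\pi/2)$, and put $L:=2\pi$.
- If $v_i=v_j=v$, take $\sigma=2v\sin(\theta/2)$ and $\psi=(\theta+\pi)/2$, and put $L:=4\pi$.

We regard $\theta$ as defined modulo $L$. Let $\mathbf t:=\mathbf n(\gamma_i+\psi)$ and $\mathbf m:=-J\mathbf t$, so that $\dot P_j-\dot P_i=\sigma\mathbf t$.

For $v_i>v_j$, logarithmic differentiation gives $\psi'=(v_j^2-v_iv_j\cos\theta)/\sigma^2$. Hence

$$w(\theta):=1-\psi'(\theta)=\frac12+\frac{v_i^2-v_j^2}{2\sigma^2}\ \ge\ \frac12. \tag{9}$$

For equal speeds, $w\equiv1/2$. The inequality $w\ge1/2$ is where the order of the speeds enters the design. Define

$$E:=P_j-P_i-\bar r\,\mathbf m,\qquad p(\theta):=\sigma(\theta)/\bar r-\bar\omega. \tag{10}$$

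**Lemma 2.** For all inputs:

- (a) $\dot E=\bar r\,\big(p-w\tilde u_i-(1-w)\tilde u_j\big)\,\mathbf t$;
- (b) $c_j-c_i=E-(\bar r p/\bar\omega)\,\mathbf m$.

*Proof.* The angle $\gamma_i+\psi$ has derivative $wu_i+(1-w)u_j$, and $J\mathbf m=\mathbf t$. Thus $\dot E=\big(\sigma-\bar r(wu_i+(1-w)u_j)\big)\mathbf t$, which is (a). Moreover, $c_j-c_i=P_j-P_i+\sigma J\mathbf t/\bar\omega=E+(\bar r-\sigma/\bar\omega)\mathbf m$, which is (b). ∎

### B. Steady-state formation

Let $\theta^+:=2\pi-\bar\theta$ and $\theta^-:=\theta^+-L$. Since $\sigma(\bar\theta)=\bar\omega\bar r$, the zeros of $p$ modulo $L$ are $\bar\theta$ and $\theta^+$. We have $p<0$ on $(\theta^-,\bar\theta)$, $p>0$ on $(\bar\theta,\theta^+)$, and $p'(\bar\theta)>0$.

By Lemma 2(b), the state $(E,\theta)=(0,\bar\theta)$ is the formation. The state $(0,\theta^+)$ is its *mirror image*: the agents share a turn centre and are at distance $\bar r$, but the follower is ahead.

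### C. Guidance law design

*Barrier and gains:* Choose $\kappa>0$ and $\eta>0$ with

$$2R_s\le\bar r-\eta,\qquad \bar r+\eta\le\rho_i. \tag{11}$$

The *tube* is $\mathcal D:=\{\|E\|<\eta\}$, with no restriction on $\theta$. On it, $|r_{ij}-\bar r|<\eta$, so the inequalities of (P2) hold.

*Heading potential:* Let

$$F_0(\theta):=\int_{\bar\theta}^{\theta}p,\qquad h^*:=\min\{F_0(\theta^-),F_0(\theta^+)\}>0,$$

and choose $h\in(0,h^*)$. The set $K:=\{\theta\in[\theta^-,\theta^+]:F_0(\theta)\le h\}$ is a compact subinterval of $(\theta^-,\theta^+)$.

Choose a smooth $L$-periodic function $g\ge1$ with $g=1$ on $K$ and $\int_{\theta^-}^{\theta^+}gp=0$. This is possible because $p$ has opposite signs on the two sides of $K$: add to $1$ a suitable multiple of a bump function on one side. Put

$$f:=gp,\qquad F(\theta):=\int_{\bar\theta}^\theta f.$$

Then $F$ is $L$-periodic, and $F\ge F_0\ge0$ on $[\theta^-,\theta^+]$. In particular,

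$$F(\theta)\le h\ \Longrightarrow\ f(\theta)=p(\theta),\qquad\text{and}\qquad F(\theta^+)>h. \tag{12}$$

*Lyapunov function:* On $\mathcal D$, define

$$V:=F(\theta)-\frac\kappa2\ln\Big(1-\frac{\|E\|^2}{\eta^2}\Big),\qquad q:=\frac{\kappa\bar r\,\langle E,\mathbf t\rangle}{\eta^2-\|E\|^2}. \tag{13}$$

As sets of relative poses, the sublevel sets of $V$ are compact subsets of $\mathcal D$. By Lemma 2(a), for all inputs,

$$\dot V=pq-(f+wq)\,\tilde u_i+(f+wq-q)\,\tilde u_j. \tag{14}$$

The proposed guidance law is

$$u_i=\bar\omega+f(\theta)+w(\theta)\,q. \tag{15}$$

It uses only the three measured angles, because

$$\langle E,\mathbf t\rangle=r_{ij}\cos(\psi-\beta),\qquad \|E\|^2=r_{ij}^2+\bar r^2-2r_{ij}\bar r\sin(\psi-\beta).$$

For equal speeds, the measurement gives $\theta$ only modulo $2\pi$. Its two values modulo $4\pi$ give opposite vectors $\mathbf m$, and at most one of them has $\|E\|<\eta$, since $\eta<\bar r$. The law is therefore smooth and memoryless on $\mathcal D$ in both cases. For equal speeds and $\theta\in K$, it reads

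$$u_i=\frac{2v}{\bar r}\sin\frac\theta2+\frac{\kappa\bar r\,r_{ij}\sin(\beta-\theta/2)}{2(\eta^2-\|E\|^2)}.$$

**Remark 1 (Related constructions).** By Lemma 2(b), $\langle E,\mathbf t\rangle=\langle c_j-c_i,\mathbf t\rangle$. The law thus projects the turn-centre error on the relative velocity, whereas [1] projects it on the follower's heading. For equal speeds, motions with $E\equiv0$ are pairs of curves in *bicycle correspondence*, which is known to preserve the total squared curvature of closed curves [16]. Holding $E\equiv0$ would require the unmeasured input $u_j$. The next lemma shows that eqn. (15) retains a one-sided form of this conservation law without it.

### D. Convergence and safety analysis

**Lemma 3 (Effort balance).** Under eqn. (15), wherever $V\le h$,

$$2\dot V=\tilde u_j^2-\tilde u_i^2-(\tilde u_j-\tilde u_i+q)^2-(2w-1)q^2\ \le\ \tilde u_j^2-\tilde u_i^2. \tag{16}$$

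Moreover, there are $\mu,C>0$ such that, on all of $\mathcal D$,

$$\dot V\le-\mu(f^2+q^2)+C\tilde u_j^2. \tag{17}$$

*Proof.* Eqn. (14) becomes $\dot V=pq-\tilde u_i^2+(\tilde u_i-q)\tilde u_j$. Completing the square gives

$$2\dot V=\tilde u_j^2-\tilde u_i^2-(\tilde u_j-\tilde u_i+q)^2+2q(p-\tilde u_i)+q^2.$$

If $V\le h$, then $p-\tilde u_i=-wq$ by eqn. (12). With eqn. (9), this proves eqn. (16).

On all of $\mathcal D$, substituting $p=f/g$ gives

$$\dot V=-\big[f^2+(2w-1/g)fq+w^2q^2\big]+(f+wq-q)\tilde u_j.$$

Since $0\le2w-1/g<2w$, the bracket is a positive definite form in $(f,q)$. Its coefficients are continuous and periodic in $\theta$, so it is uniformly positive definite. Young's inequality now gives eqn. (17). ∎

**Theorem 3 (Follower with an arbitrary out-neighbour).** Let $v_i\ge v_j$ and $\bar\theta\in(0,\pi)$. Let follower $i$ start in $\mathcal D$ and apply eqn. (15).

- (a) For every input $u_j$, the solution exists and stays in $\mathcal D$ for all $t\ge0$. Hence (P2) holds on this edge.
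- (b) If $I_j(\infty)<\infty$, then $I_i(\infty)<\infty$ and the relative pose converges to the formation or its mirror image. In both cases, $c_i-c_j\to0$, $r_{ij}\to\bar r$ and $u_i\to\bar\omega$.
- (c) If $V(0)+\frac12I_j(\infty)<h$, the limit is the formation, and for all $t\ge0$,

$$2V(t)+I_i(t)\le2V(0)+I_j(t). \tag{18}$$

*Proof.* See Appendix B. ∎

Other formation parameters are reached by inserting virtual agents between $i$ and $j$ and minimising the sum of the functions $V$ over their poses. This gives the main result.

**Theorem 4 (Speed condition).** For every formation parameter $\bar\theta$, a non-amplifying law exists if and only if $v_i\ge v_j$.

*Proof.* See Appendix C. ∎

## VI. Extension to the interaction graph

Edge quantities now carry the index of their follower. For a follower $i$ whose path ends at leader $\ell$, let $\mathcal P_i$ be the set of followers on that path, including $i$. Define the *budget*

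$$B_i:=\sum_{k\in\mathcal P_i}V_k(0)+\tfrac12I_\ell(\infty).$$

### A. Fixed graphs

**Theorem 5.** Let Assumptions 1 and 2 hold, with $v_i\ge v_j$ and $\bar\theta_i\in(0,\pi)$ on every edge $(i,j)$. Let every follower start in its tube and apply eqn. (15).

- (a) (P1) and (P2) hold.
- (b) If also $B_i<h_i$ for every follower, then every edge converges to its formation, and

$$\sum_{k\in\mathcal P_i}V_k(t)+\tfrac12I_i(t)\le B_i\qquad\text{for all }i\text{ and all }t\ge0. \tag{19}$$

*Proof.* Apply Theorem 3(a) and (b) by induction on the depth. This gives (P2), $I_i(\infty)<\infty$, $c_i\to0$ and $u_i\to\bar\omega$. Since $\|P_i-c_i\|=R_i$, (P1) follows.

For (b), suppose that the out-neighbour $j$ of $i$ is a leader or satisfies eqn. (19). Then $V_i(0)+\frac12I_j(\infty)\le B_i<h_i$, so Theorem 3(c) applies. Combining eqn. (18) with the bound for $j$ gives eqn. (19) for $i$. ∎

Part (a) needs no smallness beyond membership of the tubes. In part (b), each $h_i$ depends only on its own edge. The bound $V_i<h_i$ then gives a bound on $|u_i|$ that is independent of the depth.

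### B. Nearest-neighbour graphs

We now drop Assumption 1 and let each follower select its nearest sensed agent at every instant, as in [1]. Consider a leader $0$ and followers $1,\dots,n$, all with speed $v$ and radius $R=v/\bar\omega$. Whenever follower $i$ selects $i-1$, it applies eqn. (15). Its law for other selections will be irrelevant.

Fix $\delta\in(0,1]$, a lower bound on the arc left empty. Choose

$$0<\bar\theta_1<\dots<\bar\theta_n\le\min\{3\bar\theta_1/2,\ \delta/2\},\qquad \sum_i\bar\theta_i\le2\pi-\delta, \tag{20}$$

and barrier widths that satisfy eqn. (11) together with

$$\eta_i\le\delta\bar r_i/100,\qquad \bar r_i+\eta_i\le\bar r_{i+1}-\eta_{i+1}. \tag{21}$$

Such widths exist whenever $2R_s<\bar r_i<\rho_i$ for all $i$. Take $h_i=\bar\omega/50$; the proof shows that $h_i<h_i^*$.

**Theorem 6.** In this setting, let the leader satisfy Assumption 2, and let each follower $i$ start in its tube relative to $i-1$. If

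$$\sum_{i=1}^nV_i(0)+\tfrac12I_0(\infty)\le10^{-3}\,\delta^2\,\bar\omega, \tag{22}$$

then:

- (a) agent $i-1$ is the unique nearest agent of follower $i$ at all times, so the graph never switches;
- (b) all pairwise distances exceed $2R_s$ at all times;
- (c) (P1) holds, and every edge converges to its formation.

*Proof.* See Appendix D. ∎

The threshold in eqn. (22) does not depend on $n$, although the spacing tends to zero as $n$ grows. By eqn. (4), a leader can bring a chain that starts in formation to a target at any distance, using a gain $\kappa_0$ chosen without reference to $n$. The tubes in eqn. (21) do narrow as $n$ grows, and we claim no bound on peak turn rates that is uniform in $n$.

## VII. Examples

The following values are computed from the formulas above.

*Case 1: Equal speeds.* Place a chain of four agents on one circle, with $\bar\theta=\pi/2$ on each edge. For the law of [1] with $a=b=1$, eqn. (7) gives $|N|^2=3/4$ and $|D|^2=1/8$ at $x=1/2$. In the linearised steady state, the effort at this frequency grows sixfold per edge, and by a factor of $216$ along the chain.

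For eqn. (15), integration gives $h^*=\bar\omega\,[4\cot(\bar\theta/2)-2(\pi-\bar\theta)]=(4-\pi)\bar\omega$, so we may take $h=0.8\bar\omega$. Suppose the group starts in formation, and the leader flies straight for a quarter of an orbital period and then resumes circling. Then $\frac12I_\ell(\infty)=\pi\bar\omega/4<h$. By Theorem 3(c), no follower spends more effort than the leader.

*Case 2: Different speeds.* With the speeds $28,32,36,40$ used in [1], listed from the leader outwards, every edge admits a non-amplifying law. In the reverse order, Theorem 1 forces an effort ratio of at least $(40/28)^2-o(1)\approx2.04$ on any controller that keeps the group together. For the alternating order $28,40,28,40,\dots$, the product of the optimal edge gains grows exponentially with depth. Nevertheless, Theorem 2 gives linearised gain one from the leader to every follower.

## VIII. Conclusion

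We showed that a constant-speed follower admits a non-amplifying memoryless law exactly when it is at least as fast as its out-neighbour. For phase lags in $(0,\pi)$, one explicit law gives separation under arbitrary neighbour inputs and, on fixed graphs with converging leaders of finite effort, circumnavigation from the whole tube. For suitably spaced chains on one circle, it also preserves the nearest-neighbour graph below a threshold independent of the group size.

Three restrictions remain. The tubes are bounded, so distant agents must first be gathered by another law. All-pairs safety is proved only for the chains of Theorem 6. For speeds in arbitrary order, the optimal gain is attained only for the linearised dynamics, and a nonlinear bound uniform in the depth is open.

## Appendix

### A. Proof of Theorem 2

We keep $\bar\omega=1$. The function $H_{ik}$ is the product of the edge transfer functions along the path. By eqn. (8), $H_{ik}(0)=1$ and $|H_{ik}(\iota)|=v_k/v_i$. This is the lower bound.

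For the upper bound, it suffices to find on each edge a stabilising law of the form (5) with

$$|H(\iota\nu)|\le1\ \text{ for }|\nu|\le\tfrac12,\qquad |H(\iota\nu)|\le\varrho\ \text{ for }|\nu|\ge\tfrac12, \tag{23}$$

because the factors $\varrho$ multiply to $v_k/v_i$ along the path.

By eqn. (7), $\Phi(x):=\varrho^2|D|^2-|N|^2$ is a cubic with leading coefficient $\varrho^2$. It satisfies $\Phi(1)=0$ and $\Phi(0)=(\varrho^2-1)b^2$. It equals $\varrho^2(xy^2-2dxy)$ plus terms that are quadratic in $(a,b,d)$.

Set $a=b=\epsilon$. Then $\Phi'(1)=2\varrho^2d+O(\epsilon^2+d^2)$. By the implicit function theorem, there is $d=O(\epsilon^2)$ with $\Phi'(1)=0$. The double root at $x=1$, the leading coefficient and $\Phi(0)$ now determine

$$\Phi(x)=y^2\big(\varrho^2x+(\varrho^2-1)\epsilon^2\big).$$

For small $\epsilon$, this is nonnegative on $x\ge1/4$, which is the second inequality in eqn. (23).

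Next, $|D|^2-|N|^2$ vanishes at $x=0$. The coefficients of the polynomial $(|D|^2-|N|^2)/x$ tend to those of $y^2$ as $\epsilon\to0$. It is therefore positive on $[0,1/4]$ for small $\epsilon$, which gives the first inequality.

Finally, $D=s^3+2\epsilon s^2+(1-d)s+\epsilon$ is Hurwitz for $\epsilon>0$ and $d<1/2$, by the Routh–Hurwitz criterion. ∎

### B. Proof of Theorem 3

(a) By eqn. (17), $V(t)\le V(0)+CI_j(t)$ on the maximal interval of existence in $\mathcal D$. On bounded time intervals, the relative pose therefore stays in a compact subset of $\mathcal D$. Hence the solution extends to all $t\ge0$.

(b) Now eqn. (17) shows that $V$ is bounded and $f,q\in L^2$. Since $|p|\le|f|$ and $w$ is bounded, the functions $p$, $\tilde u_i$, $\dot\theta$ and $\dot E$ belong to $L^2$. So do $\frac{d}{dt}(\gamma_i+\psi)-\bar\omega$ and $\langle E,\mathbf t\rangle$, the latter because $|\langle E,\mathbf t\rangle|\le\eta^2|q|/(\kappa\bar r)$. Lemma 1 gives $E\to0$.

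The function $p(\theta(t))$ is uniformly continuous and square integrable, so it tends to zero. The zeros of $p$ are isolated and $\theta$ is continuous, so $\theta$ converges to $\bar\theta$ or $\theta^+$ modulo $L$. The remaining claims follow from Lemma 2(b) and eqns. (10) and (15).

(c) While $V\le h$, integrating eqn. (16) gives eqn. (18), and hence $V(t)\le V(0)+\frac12I_j(\infty)<h$. By continuity, $V$ never reaches $h$, so eqn. (18) holds for all $t$. The mirror image is excluded by eqn. (12). ∎

### C. Proof of Theorem 4

If $v_i<v_j$, take the input of Theorem 1 with $T$ large and extend it by $\tilde u_j=0$. It violates Definition 1(ii). Now let $v_i\ge v_j$.

Write $\zeta_k:=(P_k,\gamma_k)$, $\partial_k:=\partial/\partial\gamma_k$ and $X_k:=v_k\langle\mathbf n(\gamma_k),\nabla_{P_k}\rangle+\bar\omega\partial_k$. Let $W(\zeta_i,\zeta_j)$ be a smooth function of the relative pose, defined near the formation. Call $W$ a *certificate* if it has a nondegenerate minimum of value zero at the formation and

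$$\mathcal H[W]:=2(X_i+X_j)W+(\partial_jW)^2-(\partial_iW)^2\le0.$$

*Step 1: A certificate gives a non-amplifying law.* Take $\tilde u_i=-\partial_iW$. Then

$$2\dot W=\tilde u_j^2-\tilde u_i^2-(\tilde u_j-\partial_jW)^2+\mathcal H[W]\le\tilde u_j^2-\tilde u_i^2. \tag{24}$$

For small $h>0$, the component of $\{W\le h\}$ containing the formation is compact. Inputs with $I_j(\infty)\le h$ keep $W\le h/2$, and Definition 1(ii) follows.

For (i), set $\tilde u_j=0$ and let $\dot\xi=A\xi+\Gamma\tilde u_i$ be the linearisation of eqn. (3). The pair $(A,\Gamma)$ is controllable, since eqn. (6) shows that feedback assigns the characteristic polynomial arbitrarily. Let $S>0$ be the Hessian of $W$ at the formation. The closed-loop matrix is $A_c=A-\Gamma\Gamma^\top S$, and the quadratic terms of eqn. (24) give

$$Q:=-\big(SA_c+A_c^\top S+S\Gamma\Gamma^\top S\big)\ge0.$$

Suppose $A_c\xi=\lambda\xi$ with $\xi\ne0$ and $\operatorname{Re}\lambda\ge0$. Then

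$$2\operatorname{Re}\lambda\;\xi^*S\xi+|\Gamma^\top S\xi|^2+\xi^*Q\xi=0,$$

so $\Gamma^\top S\xi=0$ and $Q\xi=0$. These two equations give $A^\top S\xi=-\lambda S\xi$. Thus $S\xi$ is an eigenvector of $A^\top$ annihilated by $\Gamma^\top$, contradicting controllability. Hence $A_c$ is Hurwitz.

*Step 2: Certificates exist for $\bar\theta\in(0,\pi)$.* The body-frame components of $E$, together with $\theta$, are coordinates for the relative pose. Since $p'(\bar\theta)>0$, the function $V$ has a nondegenerate minimum at the formation. Near it, eqn. (14) gives

$$(X_i+X_j)V=pq,\qquad \partial_iV=-(p+wq),\qquad \partial_jV=p+wq-q.$$

Therefore $\mathcal H[V]=-(2w-1)q^2\le0$. This step needs only $0<\eta<\bar r$, and not eqn. (11).

*Step 3: Certificates compose.* Let $W_1(\zeta_i,\zeta_m)$ and $W_2(\zeta_m,\zeta_j)$ be certificates with parameters $\bar\theta_1$ and $\bar\theta_2$, where $m$ is a virtual agent. For fixed $\zeta_j$, the two relative poses are coordinates for $(\zeta_i,\zeta_m)$. So $W_1+W_2$ has a nondegenerate minimum in $(\zeta_i,\zeta_m)$. At this minimum, $c_i=c_m=c_j$ and $\gamma_j-\gamma_i=\bar\theta_1+\bar\theta_2$.

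By the implicit function theorem, the local minimum

$$W(\zeta_i,\zeta_j):=\min_{\zeta_m}\,(W_1+W_2)$$

is attained at a unique $\zeta_m$ that depends smoothly on $(\zeta_i,\zeta_j)$. The function $W$ is invariant under rigid motions. Its Hessian at the formation with parameter $\bar\theta_1+\bar\theta_2$ is a Schur complement of a positive definite matrix, so it is positive definite.

At the minimiser,

$$\nabla_{\zeta_i}W=\nabla_{\zeta_i}W_1,\qquad \nabla_{\zeta_j}W=\nabla_{\zeta_j}W_2,\qquad \nabla_{\zeta_m}W_1=-\nabla_{\zeta_m}W_2.$$

The terms of $\mathcal H[W_1]+\mathcal H[W_2]$ that involve derivatives in $\zeta_m$ are $2X_m(W_1+W_2)+(\partial_mW_1)^2-(\partial_mW_2)^2$, and they cancel. Hence $\mathcal H[W]=\mathcal H[W_1]+\mathcal H[W_2]\le0$, and $W$ is a certificate.

Finally, represent $\bar\theta$ in $(0,2\pi]$ and insert two virtual agents of speed $v_i$. Step 2 applies to each of the three edges with parameter $\bar\theta/3\in(0,\pi)$. Apply Step 3 twice and then Step 1. The virtual poses are functions of the current measurements, so the resulting law is memoryless. ∎

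### D. Proof of Theorem 6

We analyse the solution for the fixed chain $i\to i-1$ and show that it obeys the nearest-neighbour rule with strict inequalities. By continuity, it is then also the solution under that rule.

*Heading errors.* Let $z_i:=\theta_i-\bar\theta_i$. We have $\bar r_i=2R\sin(\bar\theta_i/2)\le R\bar\theta_i$ and $\bar\theta_i\le1/2$. For $|z_i|\le1/6$,

$$p_i'(\theta_i)=\frac{v}{\bar r_i}\cos\frac{\theta_i}2\ge\frac{\bar\omega}{\bar\theta_i}\cos\frac13\ge0.94\,\frac{\bar\omega}{\bar\theta_i}.$$

Hence $F_{0,i}\ge0.47\,\bar\omega z_i^2/\bar\theta_i$ on this interval. At $|z_i|=1/6$, this bound is at least $0.94\,\bar\omega/36>\bar\omega/50$. Thus $h_i<h_i^*$ and $K_i\subset\{|z_i|<1/6\}$.

By eqn. (22), every budget is below $\bar\omega/50$. Theorem 5 therefore gives (c), invariance of the tubes, and $\sum_iF_i\le10^{-3}\delta^2\bar\omega$ at all times. In particular, we may take $\theta_i\in K_i$. By Cauchy–Schwarz,

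$$\sum_i|z_i|\le\Big(\sum_i\bar\theta_i\Big)^{1/2}\Big(\sum_i\frac{z_i^2}{\bar\theta_i}\Big)^{1/2}\le\Big(\frac{2\pi\cdot10^{-3}}{0.47}\Big)^{1/2}\delta\le0.116\,\delta.$$

*Shape of the chain.* The direction of $\mathbf m_i$ is $\gamma_0-\sum_{k<i}\theta_k-\theta_i/2$. It deviates from its value in formation by $-\sum_{k<i}z_k-z_i/2$. Any two of these deviations differ by at most $0.116\,\delta$. At each instant, we can therefore rotate the desired configuration so that its unit chord vectors $\bar{\mathbf m}_i$ satisfy $\|\mathbf m_i-\bar{\mathbf m}_i\|\le0.058\,\delta$ for all $i$.

*Non-adjacent agents.* Let $k\le i-2$ and $\phi:=\sum_{e=k+1}^i\bar\theta_e\in[2\bar\theta_1,\,2\pi-\delta]$. We have

$$P_k-P_i=\sum_{e=k+1}^i(\bar r_e\mathbf m_e+E_e),\qquad \Big\|\sum_{e=k+1}^i\bar r_e\bar{\mathbf m}_e\Big\|=2R\sin\frac\phi2.$$

Since $\|E_e\|\le0.01\,\delta\bar r_e$ and $\sum_e\bar r_e\le R\phi$,

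$$r_{ik}/R\ \ge\ G(\phi):=2\sin(\phi/2)-0.068\,\delta\phi.$$

The function $G$ is concave on $[0,2\pi]$, so it suffices to evaluate it at the endpoints of the range of $\phi$. Using $\sin x\ge0.958x$ on $[0,1/2]$ and eqn. (20),

$$G(2\bar\theta_1)\ge1.78\,\bar\theta_1\ge1.18\,\bar\theta_n,\qquad G(2\pi-\delta)\ge0.53\,\delta\ge1.06\,\bar\theta_n.$$

Thus non-adjacent agents are at least $1.06\,R\bar\theta_n$ apart.

*Adjacent agents.* These are less than $1.01\,R\bar\theta_n$ apart, so the nearest agent of $i$ is $i-1$ or $i+1$. For $i<n$, eqn. (21) gives

$$r_{i,i-1}<\bar r_i+\eta_i\le\bar r_{i+1}-\eta_{i+1}<r_{i+1,i}.$$

Agent $i-1$ is sensed by eqn. (11), which proves (a). Every pair of agents contains a follower $i$, and no agent is closer to $i$ than $r_{i,i-1}>2R_s$. This proves (b). ∎
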